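\documentclass{article}
\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\re}{Re}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dC}{\mathbb{C}}
\newcommand{\dT}{\mathbb{T}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Hs}{\mathfrak{H}}
\newcommand{\eps}{\varepsilon}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
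\theoremstyle{definition}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}

\title{On the sharp conditioning of approximate port-Hamiltonian representations of bounded real discrete-time (descriptor) systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A completely causal, bounded real discrete-time descriptor system is known to be scattering port-Hamiltonian (pH) if it is behaviorally controllable and observable. We determine what remains of this implication for arbitrary regular systems. The inequality that defines pH systems can be satisfied up to every tolerance $\eps>0$ exactly when the system is bounded real, its finite spectrum lies in the closed unit disc, and its state does not depend on future inputs. For these systems we prove that the least condition number of the energy weight is asymptotic to $c\,\eps^{-\iota}$ with $c>0$. Here $\iota$ is an explicit integer between $0$ and $2r$, and $r\geq1$ is the number of finite eigenvalues. All these values occur, and $\iota=0$ characterizes exact pH systems. For the same class we prove the non-asymptotic bound $(1+\|\Mc\|/\eps)^{2r}$, where $\Mc$ is the reduced system matrix. As $\eps\to0$, this bound is optimal in the worst case up to a factor of order $r$.
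\end{abstract}

\section{Introduction}
We consider linear discrete-time descriptor systems
\begin{equation}\label{sys}
Ex_{k+1}=Ax_k+Bu_k,\quad y_k=Cx_k+Du_k,\quad k\geq0,
\end{equation}
with $E,A\in\K^{n\times n}$, $B\in\K^{n\times m}$, $C\in\K^{m\times n}$, $D\in\K^{m\times m}$, $m\geq1$, and $\K\in\{\dR,\dC\}$.

Cherifi, Gernandt, Hinsen and Mehrmann \cite{CGHM} introduced a port-Hamiltonian (pH) formulation for \eqref{sys} when $(E,A)$ is regular of index at most one. Such a system reduces to a standard state-space system with $r$ states and a system matrix $\Mc$ of order $r+m$. It is called scattering pH if $\|\Mc\|_X\leq1$ for some $X>0$, where the norm is induced by the weight $\diag(X,I_m)$. Their central result is a chart of implications \cite[Figure~1]{CGHM}. A pH system is scattering passive, passivity is equivalent to the solvability of a Kalman-Yakubovich-Popov (KYP) inequality, and passive systems are bounded real. The way back from bounded realness to the pH property needs behavioral controllability and observability. Their examples show that neither condition can be dropped.

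Exact criteria for non-minimal systems have been studied in several papers. Hughes \cite{Hug17,Hug18} characterized passive and non-expansive continuous-time systems without controllability or observability. His conditions include a coupling condition between uncontrollable modes and lossless trajectories. Branford and Hughes \cite{BraH20} treated the discrete-time positive real case. Beattie, Mehrmann and Xu \cite{BeaMX22} decided constructively when a non-minimal continuous-time state-space system is equivalent to a pH system, and \cite{CheGH22} compares these notions for continuous-time descriptor systems. Such criteria tell whether a representation exists, but not how far a bounded real system is from having one.

On the quantitative side, the strict bounded real lemma shows that $\inf_X\|\Mc\|_X\leq1$ for every bounded real state-space system with spectrum in the closed unit disc. This is the case of one repeated scalar block and one full block in the theory of the structured singular value \cite{PacD93}. The infimum need not be attained. The dependence of $H_\infty$ Riccati equations on the gain level was analyzed in \cite{Gah94}. In \cite{MehV19,BenPV26} the choice of $X$ is used to make minimal passive systems as robust as possible. For systems without ports, the best quadratic Lyapunov bound is compared with the transient peak in \cite{Peak27}. We are not aware of a result that gives the rate at which $X$ must degenerate as $\|\Mc\|_X$ approaches $1$ for a system with ports.

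In this paper we determine that rate. Let $\kappa(\eps)$ be the least condition number of $\diag(X,I_m)$ subject to $\|\Mc\|_X\leq1+\eps$. Suppose that \eqref{sys} is regular and bounded real, that its finite spectrum lies in the closed unit disc, and that its state does not depend on future inputs. For a regular system these conditions are necessary if every tolerance is to be achievable. We assume neither controllability nor observability, and the index is arbitrary. Theorem~\ref{thm:main} states that
\[
\kappa(\eps)\sim c\,\eps^{-\iota}\quad(\eps\to0),\qquad \iota=\max\{\alpha+\beta,\;2d-2\},
\]
for some $c>0$. The integers $\alpha$ and $\beta$ are read off from the free responses of the system and of its dual, and $d$ is the size of the largest Jordan block on the unit circle ($d=1$ if there is none). Exact pH systems are those with $\iota=0$, and the implication from bounded realness to the pH property in \cite{CGHM} is a special case. Every other system of the class has $\iota\geq1$, so there is no rate between bounded conditioning and growth like $1/\eps$. Theorem~\ref{thm:uniform} adds a bound for all $\eps>0$ that depends on the system only through $r$ and $\|\Mc\|$. The exact order and this uniform bound are the contributions of the paper. The case $\iota=0$ belongs to the line of exact criteria recalled above.

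Section~\ref{sec:prelim} reduces the problem to a standard state-space system. In Section~\ref{sec:storage} we compute the growth of the available storage as the tolerance tends to zero. Section~\ref{sec:pH} contains the main theorem and its consequences, and Section~\ref{sec:uniform} the uniform bound. The longer proofs are given in the appendix.

\section{Notation and preliminaries}\label{sec:prelim}
The pair $(E,A)$ is always assumed to be \emph{regular}, i.e.\ $\det(zE-A)\not\equiv0$. We write $\sigma(E,A)$ for its finite spectrum, $\dT$ for the unit circle, and $\|\cdot\|$ for the Euclidean and the spectral norm. For $Y>0$ we put $\cond Y=\|Y\|\|Y^{-1}\|$. For functions of $\eps\in(0,1]$, the notation $a\lesssim b$ means $a\leq cb$ with a constant $c$ that may depend on the system but not on $\eps$. We write $a\asymp b$ if $a\lesssim b$ and $b\lesssim a$. Throughout,
\[
\rho:=1+\eps .
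\]

The transfer function of \eqref{sys} is the rational function $\Tc(z)=C(zE-A)^{-1}B+D$. We use the following conditions.
\begin{itemize}
\setlength{\itemindent}{2em}
\item[(d-BR)] $\Tc$ has no poles in $|z|>1$, and $\|\Tc(z)\|\leq1$ for $|z|>1$.
\item[(S)] $|\lambda|\leq1$ for all $\lambda\in\sigma(E,A)$.
\item[(SC)] $(zE-A)^{-1}B$ is proper.
\item[(C1)] $\rk[\lambda E-A,\,B]=n$ for all $\lambda\in\dC$.
\item[(O1)] $\rk[\lambda E^H-A^H,\,C^H]=n$ for all $\lambda\in\dC$.
\end{itemize}
Under (d-BR) the function $\Tc$ is bounded in $|z|>1$, so it has no poles on $\dT$ or at infinity.

\subsection{Causality and the reduced system}
Fix invertible matrices $S,T$ that give a Weierstra\ss\ decomposition
\[
SET=\begin{bmatrix}I_r&0\\0&N\end{bmatrix},\quad SAT=\begin{bmatrix}\Ac&0\\0&I_{n-r}\end{bmatrix},\quad SB=\begin{bmatrix}\Bc\\B_2\end{bmatrix},\quad CT=\begin{bmatrix}\Cc&C_2\end{bmatrix},
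\]
where $N$ is nilpotent of index $\nu$. The matrix $\Ac$ need not be in Jordan form. We exclude the static case and assume $r\geq1$. With $T^{-1}x_k=(x_k^1,x_k^2)$, the solutions of \eqref{sys} are given by
\begin{equation}\label{sol}
x^1_{k+1}=\Ac x_k^1+\Bc u_k,\qquad x_k^2=-\sum_{i=0}^{\nu-1}N^iB_2u_{k+i},
\end{equation}
with arbitrary $x_0^1$ and arbitrary inputs. Since $(zN-I)^{-1}=-\sum_iz^iN^i$, condition (SC) is equivalent to $NB_2=0$. It therefore says that the state does not depend on future inputs, and it holds whenever $\nu\leq1$.

Under (SC) we have $y_k=\Cc x_k^1+\Dc u_k$ with $\Dc:=D-C_2B_2$. We call $(\Ac,\Bc,\Cc,\Dc)$ the \emph{reduced system} and put
\[
\Mc:=\begin{bmatrix}\Ac&\Bc\\\Cc&\Dc\end{bmatrix}.
\]
Its transfer function is $\Tc$. Conditions (C1) and (O1) are equivalent to its controllability and observability. The \emph{dual system} is the standard system with system matrix $\Mc^H$. Its transfer function is $\Tc^\sharp(z):=\Tc(\bar z)^H$.

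\subsection{Approximate port-Hamiltonian systems}
For a Hermitian $r\times r$ matrix $X$ let $W_X:=\diag(X,I_m)$. For $X>0$ we have
\[
\|\Mc\|_X:=\|W_X^{1/2}\Mc W_X^{-1/2}\|,\qquad \cond W_X=\max\{1,\|X\|\}\,\max\{1,\|X^{-1}\|\}.
\]

\begin{definition}
Let $\eps\geq0$, and let $\mathcal V$ be the space of all vectors $Ex_k$ that occur in solutions of \eqref{sys}. The system satisfies \emph{(d-spH$_\eps$)} if there is a positive definite Hermitian form $V$ on $\mathcal V$ such that, along all solutions,
\begin{equation}\label{approxdiss}
V(Ex_{k+1})+\|y_k\|^2\leq(1+\eps)^2\big(V(Ex_k)+\|u_k\|^2\big).
\end{equation}
For $\eps=0$ we write \emph{(d-spH)}.
\end{definition}

\begin{proposition}\label{prop:reduce}
A regular system satisfies \emph{(d-spH$_\eps$)} if and only if \emph{(SC)} holds and $\|\Mc\|_X\leq1+\eps$ for some $X>0$.
\end{proposition}
\begin{proof}
Assume \eqref{approxdiss}. Take $x_0^1=0$ and $u_0=\dots=u_{\nu-1}=0$. Then $x_0=0$ by \eqref{sol}, and \eqref{approxdiss} gives $Ex_\nu=0$. Hence $\sum_iN^{i+1}B_2u_{\nu+i}=0$ for all choices of the later inputs, which forces $NB_2=0$.

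If $NB_2=0$, then $Ex_k=S^{-1}(x_k^1,0)$. The positive definite forms on $\mathcal V$ are then exactly the forms $(x^1)^HXx^1$ with $X>0$. As $x_0^1$ and $u_0$ are arbitrary, \eqref{approxdiss} is equivalent to $\Mc^HW_X\Mc\leq\rho^2W_X$.
\end{proof}

For $\nu\leq1$, the reduced system of \cite{CGHM} differs from ours by a change of state coordinates. Thus (d-spH) agrees with \cite[Definition~4.1]{CGHM} in that case. Under (SC) we define
\begin{equation}\label{kappa}
\kappa(\eps):=\inf\{\cond W_X : X>0,\ \|\Mc\|_X\leq1+\eps\}\in[1,\infty].
\end{equation}
The inequality $\cond W_X\leq t$ implies $t^{-1}I\leq X\leq tI$. By compactness, a finite infimum in \eqref{kappa} is attained, and $\kappa(\eps)$ increases to $\kappa(0)$ as $\eps\downarrow0$. A change of state coordinates alters $\kappa$ by a factor that is bounded above and below independently of $\eps$.

For real data, the real part of an admissible $X$ is admissible and does not increase $\cond W_X$. We therefore work over $\dC$ from now on.

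\section{Available storage of bounded real systems}\label{sec:storage}
In this section we assume (d-BR), (S) and (SC), and we let $\eps\in(0,1]$. The inequality $\|\Mc\|_X\leq\rho$ says that the \emph{damped system} with system matrix $\Mc/\rho$ is exactly pH. We determine how much energy can be extracted from this system.

\subsection{Characterization via the KYP inequality}
The scattering KYP inequality of the damped system is
\begin{equation}\label{kyp}
\Mc^HW_X\Mc\leq\rho^2W_X,\qquad X\geq0 .
\end{equation}
We refer to the same inequality with $\rho=1$ as (d-sKYP).

We identify a square summable sequence $(u_k)_{k\geq0}$ with $\hat u(z)=\sum_{k\geq0}u_kz^{-k-1}$. These functions form a closed subspace $\Hs$ of $L^2(\dT,\dC^m)$, with inner product $\langle f,g\rangle=\frac1{2\pi}\int_0^{2\pi}g(e^{i\theta})^Hf(e^{i\theta})\,d\theta$ and norm $\|\cdot\|_2$. For a strictly proper rational vector $f$ without poles in $|z|>1$, put
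\[
f_\rho(z):=f(\rho z),\qquad\Tc_\rho(z):=\rho^{-1}\Tc(\rho z),\qquad
V_\rho(f):=\sup_{\hat u\in\Hs}\big(\|f_\rho+\Tc_\rho\hat u\|_2^2-\|\hat u\|_2^2\big).
\]
The \emph{free response} of a state $x\in\dC^r$ is $f^x(z):=\Cc(zI-\Ac)^{-1}x$. The next lemma is the classical construction of the available storage \cite{Wil72}.

\begin{lemma}\label{lem:storage}
There is a matrix $P_\rho\geq0$ with $x^HP_\rho x=V_\rho(f^x)$ for all $x$. It is the least solution of \eqref{kyp}.
\end{lemma}
\begin{proof}
The output of the damped system with initial state $x$ and input $u$ has the transform $f^x_\rho+\Tc_\rho\hat u$. Multiplication by $\Tc_\rho$ is an operator $L$ on $\Hs$ with $\|L\|\leq1/\rho<1$. Completing the square gives $V_\rho(f^x)=\langle(I-LL^*)^{-1}f_\rho^x,f_\rho^x\rangle$, which is a nonnegative Hermitian form in $x$.

Splitting off the first time step yields $x_0^HP_\rho x_0\geq\|y_0\|^2-\|u_0\|^2+x_1^HP_\rho x_1$ for all $x_0,u_0$. This is \eqref{kyp}. If $X$ is any solution of \eqref{kyp}, then summation along a trajectory gives $\|\hat y\|_2^2\leq x_0^HXx_0+\|\hat u\|_2^2$. Hence $P_\rho\leq X$.
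\end{proof}

In the language of function theory, $V_\rho(f)$ is the squared norm of $f_\rho$ in the de Branges-Rovnyak space of $\Tc_\rho$, see \cite{Sar94}.

\subsection{Characterization via transfer functions}
The growth of $V_\rho(f)$ depends on the poles of $f$ on $\dT$, and on whether $f$ interferes with signals that pass through the system without loss.

\begin{definition}\label{def:order}
Let $f$ be a strictly proper rational vector without poles in $|z|>1$. Let $\ell$ be the largest order of a pole of $f$ on $\dT$, with $\ell=0$ if there is none.
\begin{itemize}
\item[\rm(a)] If $\ell\geq1$, then $f$ is \emph{resonant} if there are $\lambda\in\dT$ and $v\in\dC^m$ with
\[
\|\Tc(\lambda)v\|=\|v\|\quad\text{and}\quad(\Tc(\lambda)v)^H\lim_{z\to\lambda}(z-\lambda)^\ell f(z)\neq0 .
\]
\item[\rm(b)] If $\ell=0$, then $f$ is \emph{resonant} if there is a finitely supported input $u$ with
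\[
\|\Tc\hat u\|_2=\|\hat u\|_2\quad\text{and}\quad\langle f,\Tc\hat u\rangle\neq0 .
\]
\end{itemize}
The \emph{order} of $f$ with respect to $\Tc$ is
\[
\omega(f):=\max\{2\ell-1,0\}+\begin{cases}1&\text{if $f$ is resonant,}\\0&\text{otherwise.}\end{cases}
\]
\end{definition}

The condition in (b) is modeled on the coupling condition of Hughes \cite[Definition~7 and Remark~8]{Hug17}. It can be decided by finitely many inner products, see Remark~\ref{rem:finite}.

\begin{proposition}\label{prop:growth}
Let $\Tc$ be bounded real, and let $f\neq0$ be as in Definition~\ref{def:order}. Then
\[
V_\rho(f)\asymp\eps^{-\omega(f)}.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:growth}.
\end{proof}

We now attach three integers to the system.
\begin{itemize}
\item $\alpha$ is the largest order, with respect to $\Tc$, of a column of $\Cc(zI-\Ac)^{-1}$.
\item $\beta$ is the largest order, with respect to $\Tc^\sharp$, of a column of $\Bc^H(zI-\Ac^H)^{-1}$.
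\item $d$ is the largest size of a Jordan block of $\Ac$ with eigenvalue on $\dT$, and $d=1$ if there is none.
\end{itemize}
Let $Q_\rho$ be the matrix of Lemma~\ref{lem:storage} for the dual system. The norm of a positive semidefinite matrix is comparable to its largest diagonal entry. Proposition~\ref{prop:growth} therefore gives
\begin{equation}\label{PQ}
\max\{1,\|P_\rho\|\}\asymp\eps^{-\alpha},\qquad\max\{1,\|Q_\rho\|\}\asymp\eps^{-\beta}.
\end{equation}
In particular, $\alpha$ and $\beta$ do not depend on the state coordinates. In the next section these estimates are turned into estimates for positive definite weights.

\section{Approximate port-Hamiltonian representations of bounded real systems}\label{sec:pH}
We need two lemmas. The first concerns the state matrix alone and is standard.

\begin{lemma}\label{lem:lyap}
Assume \emph{(S)}. Then the least value of $\cond H$ over all $H>0$ with $\Ac^HH\Ac\leq\rho^2H$ is $\asymp\eps^{2-2d}$.
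\end{lemma}
\begin{proof}
Write $\Ac=YJY^{-1}$ with $J$ in Jordan form. Let $\Delta$ be diagonal and equal to $\diag(1,t,t^2,\dots)$ on each Jordan block. Here $t=\eps$ if the eigenvalue $\lambda$ of the block lies on $\dT$, and $t=1-|\lambda|$ otherwise. Then $\|\Delta^{-1}J\Delta\|\leq\rho$. Hence $H=(Y\Delta)^{-H}(Y\Delta)^{-1}$ is admissible, and $\cond H\lesssim\eps^{2-2d}$.

The lower bound is trivial for $d=1$. Otherwise let $\lambda\in\dT$ carry a block of size $d$, and put $z=(1+2\eps)\lambda$. For every admissible $H$, the Neumann series gives
\[
\eps^{-d}\lesssim\|(zI-\Ac)^{-1}\|\leq\frac{(\cond H)^{1/2}}{|z|-\rho}=\frac{(\cond H)^{1/2}}{\eps}.\qedhere
\]
\end{proof}

The second lemma merges semidefinite solutions of the primal and the dual inequality. Its construction is the proximal average of convex analysis \cite{BauGLW08}, see also \cite{BauMW10}.

\begin{lemma}\label{lem:average}
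Let $P,Q\geq0$ and $H>0$ satisfy
\[
\Mc^HW_P\Mc\leq\rho^2W_P,\qquad\Mc W_Q\Mc^H\leq\rho^2W_Q,\qquad\Ac^HH\Ac\leq\rho^2H .
\]
Then the matrix
\begin{equation}\label{Xformula}
X:=2P+H-2(P+H)Q^{1/2}\big(I+Q^{1/2}(P+2H)Q^{1/2}\big)^{-1}Q^{1/2}(P+H)
\end{equation}
is positive definite and satisfies $\|\Mc\|_X\leq\rho$, $X\leq2P+H$ and $X^{-1}\leq2Q+H^{-1}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:average}.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Consider a regular system \eqref{sys} of arbitrary index with $r\geq1$.
\begin{itemize}
\item[\rm(a)] It satisfies \emph{(d-spH$_\eps$)} for every $\eps>0$ if and only if \emph{(d-BR)}, \emph{(S)} and \emph{(SC)} hold.
\item[\rm(b)] Under these three conditions,
\[
\kappa(\eps)\asymp\eps^{-\iota},\qquad\text{where}\quad\iota:=\max\{\alpha+\beta,\;2d-2\},
\]
and $\lim_{\eps\downarrow0}\eps^{\iota}\kappa(\eps)$ exists in $(0,\infty)$.
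\item[\rm(c)] Under the same conditions, \emph{(d-sKYP)} is solvable if and only if $\alpha=0$, and \emph{(d-spH)} holds if and only if $\iota=0$.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose that (d-spH$_\eps$) holds for every $\eps>0$. Proposition~\ref{prop:reduce} gives (SC) and, for each $\rho>1$, a solution $X>0$ of \eqref{kyp}. Its upper left block implies $\Ac^HX\Ac\leq\rho^2X$. Letting $\rho\downarrow1$ gives (S). For $|z|>\rho$ and $u\in\dC^m$ put $x=(zI-\Ac)^{-1}\Bc u$. Then $\Mc(x,u)=(zx,\Tc(z)u)$, and \eqref{kyp} yields $\|\Tc(z)u\|\leq\rho\|u\|$. Letting $\rho\downarrow1$ gives (d-BR).

Now assume (d-BR), (S) and (SC), and let $\eps\in(0,1]$. Put
\[
p:=\max\{1,\|P_\rho\|\},\qquad q:=\max\{1,\|Q_\rho\|\},
\]
and let $h$ be the least condition number in Lemma~\ref{lem:lyap}. We claim that
\begin{equation}\label{twosided}
\max\{pq,\,h\}\leq\kappa(\eps)\leq6pq+3h .
\end{equation}

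Let $\|\Mc\|_X\leq\rho$. Taking adjoints shows that $\|\Mc^H\|_{X^{-1}}\leq\rho$. By Lemma~\ref{lem:storage}, $X\geq P_\rho$ and $X^{-1}\geq Q_\rho$, so $\cond W_X\geq pq$. Moreover $\Ac^HX\Ac\leq\rho^2X$, so $\cond W_X\geq\cond X\geq h$. This is the lower bound.

For the upper bound, scale an optimal matrix $H$ of Lemma~\ref{lem:lyap} so that $q^{-1}I\leq H\leq q^{-1}hI$. Apply Lemma~\ref{lem:average} to $P_\rho$, $Q_\rho$ and $H$. The resulting $X$ satisfies $\|\Mc\|_X\leq\rho$, $\|X\|\leq2p+h/q$ and $\|X^{-1}\|\leq3q$. Both bounds are at least $1$, so $\cond W_X\leq6pq+3h$. This proves \eqref{twosided}. In particular $\kappa(\eps)<\infty$, which completes the proof of (a).

Inserting \eqref{PQ} and Lemma~\ref{lem:lyap} into \eqref{twosided} gives $\kappa(\eps)\asymp\eps^{-\iota}$. The function $\kappa$ is semialgebraic by the Tarski-Seidenberg theorem, and hence so is $\eps^\iota\kappa(\eps)$. A semialgebraic function of one variable is monotone on some interval $(0,\eps_0)$, see \cite{BocCR98}. So the limit exists, and (b) follows.

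A solution of (d-sKYP) solves \eqref{kyp} for every $\rho>1$ and therefore bounds $P_\rho$. Conversely, if $P_\rho$ stays bounded, then each limit point as $\rho\downarrow1$ solves (d-sKYP). By \eqref{PQ}, solvability is thus equivalent to $\alpha=0$. Finally, $\kappa(0)=\lim_{\eps\downarrow0}\kappa(\eps)$ is finite if and only if $\iota=0$.
\end{proof}

For standard systems, part (a) is the known consequence of the strict bounded real lemma mentioned in the introduction. The proof of (b) is constructive, since \eqref{Xformula} gives a weight of optimal order. The relations obtained are collected in Figure~\ref{fig}.

\begin{figure}[htbp]
\centering
\begin{tikzpicture}[box/.style={draw,fill=blue!15,minimum height=1.1cm,minimum width=2.8cm,align=center},imp/.style={->,double,double equal sign distance,>=stealth}]
\node[box] (a) at (0,2.8) {(d-spH)};
\node[box] (b) at (0,0) {(d-sKYP)};
\node[box] (c) at (7,0) {(d-BR)};
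\node[box] (e) at (7,2.8) {(d-spH$_\eps$)\\for all $\eps>0$};
\draw[imp,blue] ([xshift=-2ex]a.south)--([xshift=-2ex]b.north);
\draw[imp] ([xshift=2ex]b.north)--node[right=1ex]{$\beta=0$, $d=1$}([xshift=2ex]a.south);
\draw[imp,blue] ([yshift=-1.5ex]b.east)--([yshift=-1.5ex]c.west);
\draw[imp] ([yshift=1.5ex]c.west)--node[above=0.5ex]{$\alpha=0$}([yshift=1.5ex]b.east);
\draw[imp,blue] ([xshift=2ex]c.north)--node[right=1ex]{$\kappa(\eps)\asymp\eps^{-\iota}$}([xshift=2ex]e.south);
\draw[imp,blue] ([xshift=-2ex]e.south)--([xshift=-2ex]c.north);
\draw[imp] (e.west)--node[above=0.5ex]{$\iota=0$}(a.east);
\end{tikzpicture}
\caption{Implications for regular systems that satisfy (S) and (SC). Blue arrows always hold. The label on a black arrow is necessary and sufficient for it.}\label{fig}
\end{figure}

The next corollary contains the implication from (d-BR) to (d-spH) in \cite{CGHM}.

\begin{corollary}\label{cor:special}
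Consider a regular system with $r\geq1$ that satisfies \emph{(d-BR)} and \emph{(SC)}.
\begin{itemize}
\item[\rm(a)] If $\sigma(E,A)$ lies in the open unit disc, then $\iota\in\{0,1,2\}$.
\item[\rm(b)] If \emph{(C1)} and \emph{(O1)} hold, then \emph{(S)} holds and $\iota=0$.
\end{itemize}
\end{corollary}
\begin{proof}
In case (a) we have $d=1$, and $\ell=0$ for all free responses of the system and its dual. Hence $\alpha,\beta\leq1$.

In case (b) the eigenvalues of $\Ac$ are poles of $\Tc$, so we are in case (a). By controllability, every $x$ is reached at time $0$ by an input supported on finitely many negative times. Its transform $\hat w$ is a polynomial in $z$, and so is $\Tc\hat w-f^x$. Both are orthogonal to $\Hs$. If $\hat u\in\Hs$ and $\|\Tc\hat u\|_2=\|\hat u\|_2$, then $\Tc^H\Tc\hat u=\hat u$ on $\dT$. Therefore
\[
\langle f^x,\Tc\hat u\rangle=\langle\Tc\hat w,\Tc\hat u\rangle=\langle\hat w,\hat u\rangle=0 .
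\]
So $\alpha=0$, and $\beta=0$ follows by duality.
\end{proof}

The integrality of $\iota$ produces a gap between exact and approximate representations. It also limits the conditioning of all nearby pH systems, including minimal ones.

\begin{corollary}\label{cor:gap}
Consider a regular system with $r\geq1$ that satisfies \emph{(SC)}.
\begin{itemize}
\item[\rm(a)] If $\liminf_{\eps\downarrow0}\eps\,\kappa(\eps)=0$, then the system satisfies \emph{(d-spH)}.
\item[\rm(b)] If \emph{(d-BR)} and \emph{(S)} hold and $\iota\geq1$, then $\min\{\|\Mc\|_X:\cond W_X\leq t\}-1$ lies between two positive multiples of $t^{-1/\iota}$ for all large $t$.
\item[\rm(c)] Under the assumptions of {\rm(b)} there is $c>0$ with the following property. If $\|\Mc'-\Mc\|\leq\delta$ with $0<\delta\leq1$, and $\|\Mc'\|_X\leq1$, then $\cond W_X\geq c\,\delta^{-2\iota/(2+\iota)}$.
\end{itemize}
\end{corollary}
\begin{proof}
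In (a), monotonicity shows that $\kappa(\eps)$ is finite for all $\eps>0$, and Theorem~\ref{thm:main} forces $\iota=0$. For (b), observe that the minimum is at most $1+\eps$ if and only if $\kappa(\eps)\leq t$.

For (c), put $t=\cond W_X$, so that $\|\Mc\|_X\leq1+\delta\sqrt t$. If $\delta\sqrt t>1$, then $t>\delta^{-2}$ and the claim holds. Otherwise $t\geq\kappa(\delta\sqrt t)\gtrsim(\delta\sqrt t)^{-\iota}$, and we solve for $t$.
\end{proof}

\begin{example}
The bounded real system $(\Ac,\Bc,\Cc,\Dc)=(\frac12,0,1,1)$ from \cite[Example~3.10]{CGHM} is not passive. Here $\Tc=1$, so every input is lossless and $f(z)=(z-\frac12)^{-1}$ is resonant. Thus $\alpha=1$, $\beta=0$ and $\iota=1$. Indeed, \eqref{kyp} reads
\[
\begin{bmatrix}(\rho^2-\frac14)X-1&-1\\-1&\rho^2-1\end{bmatrix}\geq0 ,
\]
and for small $\eps$ this gives
\[
\kappa(\eps)=\frac{\rho^2}{(\rho^2-1)(\rho^2-\frac14)}\sim\frac2{3\eps}.
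\]
The passive system $(\frac12,\frac12,0,1)$ from \cite[Example~4.5]{CGHM} has $\alpha=0$, $\beta=1$ and $\iota=1$. The direct sum of the two systems has $\iota=2$.
\end{example}

\begin{example}\label{ex:all}
Let $N_j$ be the upper shift matrix of order $j$, let $\tau>0$, and take
\[
\Ac=I_j+\tau N_j,\qquad\Bc=0,\qquad\Cc=\tau e_1^\top,\qquad\Dc\in\{0,1\}.
\]
Then $\Tc=\Dc$, $\beta=0$ and $d=j$. The last column of $\Cc(zI-\Ac)^{-1}$ is $\tau^j(z-1)^{-j}$, and it is resonant exactly when $\Dc=1$. Hence $\iota=\alpha=2j-1+\Dc$. After adding $r-j$ decoupled states with zero dynamics, we obtain every value $\iota\in\{1,\dots,2r\}$ with $r$ states and one port. The value $0$ is attained by $\Mc=0$. If $\Cc$ is replaced by $0$, then $\alpha=\beta=0$ and $\iota=2j-2$, so the second term in the formula for $\iota$ is needed.
\end{example}

The constants in Theorem~\ref{thm:main} depend on the individual system. In the next section we give a bound that is uniform over bounded sets of systems.

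\section{A uniform bound for the conditioning}\label{sec:uniform}
The idea is to close large gaps in the spectrum of a given weight. Related bounds are known for diagonal matrix scaling, see e.g.\ \cite{ALOW17}.

\begin{lemma}\label{lem:gaps}
Let $Z>0$ have the distinct eigenvalues $s_0<\dots<s_j$, and let $g>1$. Let $Z'$ arise from $Z$ by replacing each $s_i$ with $s_i'>0$, where
\[
s_i'/s_{i-1}'=\min\{s_i/s_{i-1},\,g\},\qquad i=1,\dots,j .
\]
Then $\cond Z'\leq g^j$, and every square matrix $M$ of the same order satisfies
\[
\|Z'M(Z')^{-1}\|\leq\|ZMZ^{-1}\|+\frac{\|M\|}{g-1}.
\]
\end{lemma}
\begin{proof}
The bound for $\cond Z'$ is immediate. The quotients $s_i/s_i'$ are nondecreasing in $i$. Let $t_0<t_1<\cdots$ be their distinct values, and let $\Pi_0,\Pi_1,\dots$ be the corresponding spectral projectors of $\Theta:=Z(Z')^{-1}$. Whenever the quotient increases from one index to the next, $s_i'$ increases by the factor $g$. Hence
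\begin{equation}\label{sep}
\|\Pi_aZ'\|\,\|(Z')^{-1}\Pi_b\|\leq g^{-(b-a)}\qquad\text{for }a<b .
\end{equation}

Put $F=ZMZ^{-1}$ and $F'=Z'M(Z')^{-1}$, so that $\Pi_aF'\Pi_b=(t_b/t_a)\Pi_aF\Pi_b$. Define
\[
\widetilde F:=\int_{\dR}\Theta^{i\xi}F\Theta^{-i\xi}\,\frac{d\xi}{\pi(1+\xi^2)}=\sum_{a,b}\min\Big\{\frac{t_a}{t_b},\frac{t_b}{t_a}\Big\}\Pi_aF\Pi_b ,
\]
where we used that the Cauchy density has the Fourier transform $e^{-|\cdot|}$. The matrix $\widetilde F$ is an average of unitary conjugates of $F$, so $\|\widetilde F\|\leq\|F\|$.

The blocks of $F'-\widetilde F$ with $a\geq b$ vanish. For $a<b$ they are $(1-t_a^2/t_b^2)\Pi_aF'\Pi_b$, with norm at most $g^{-(b-a)}\|M\|$ by \eqref{sep}. The norm of a block superdiagonal is the largest norm of its blocks. Summing over the superdiagonals gives $\|F'-\widetilde F\|\leq\|M\|\sum_{k\geq1}g^{-k}=\|M\|/(g-1)$.
\end{proof}

\begin{theorem}\label{thm:uniform}
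Consider a regular system with $r\geq1$ that satisfies \emph{(d-BR)}, \emph{(S)} and \emph{(SC)}. Then
\begin{equation}\label{uniform}
\kappa(\eps)\leq\Big(1+\frac{\|\Mc\|}{\eps}\Big)^{2r}\qquad\text{for all }\eps>0 .
\end{equation}
In particular $\iota\leq2r$. For each $r$, the supremum over all such systems with $\Mc\neq0$ satisfies
\begin{equation}\label{sharp}
\frac1{e^2r}\leq\sup_{\Mc}\ \lim_{\eps\downarrow0}\Big(\frac{\eps}{\|\Mc\|}\Big)^{2r}\kappa(\eps)\leq1 .
\end{equation}
\end{theorem}
\begin{proof}
We may assume $\Mc\neq0$. By Theorem~\ref{thm:main}(a) there are $X_k>0$ with $\|\Mc\|_{X_k}\leq1+1/k$. The matrix $Z=W_{X_k}^{1/2}$ has at most $r+1$ distinct eigenvalues, and one of them is $1$. Apply Lemma~\ref{lem:gaps} with $g=1+\|\Mc\|/\eps$, and normalize the $s_i'$ so that the eigenvalue $1$ is kept. Since $Z'$ is a function of $Z$, it has the form $W_{X_k'}^{1/2}$ with $X_k'>0$. We obtain
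\[
\cond W_{X_k'}\leq g^{2r},\qquad\|\Mc\|_{X_k'}\leq1+1/k+\eps .
\]
A limit point of $(X_k')$ proves \eqref{uniform}. This implies $\iota\leq2r$ and the upper bound in \eqref{sharp}, where the limit exists by Theorem~\ref{thm:main}(b).

For the lower bound take Example~\ref{ex:all} with $j=r$ and $\Dc=1$. Up to a permutation of the coordinates, $\Mc=I+\tau N_{r+1}$. Thus $\|\Mc\|\leq1+\tau$, and $\Mc^k$ has the entry $\binom kr\tau^r$. If $\|\Mc\|_X\leq\rho$, then $\|\Mc^k\|\leq\rho^k(\cond W_X)^{1/2}$. Hence
\[
\kappa(\eps)\geq\binom kr^2\tau^{2r}\rho^{-2k}\qquad\text{for all }k\geq r .
\]
Choose $k=\lfloor r/\eps\rfloor$ and use $r!\leq e\,r^{r+1/2}e^{-r}$. This gives
\[
\lim_{\eps\downarrow0}\eps^{2r}\kappa(\eps)\geq\tau^{2r}\Big(\frac{r^re^{-r}}{r!}\Big)^2\geq\frac{\tau^{2r}}{e^2r}.
\]
Divide by $(1+\tau)^{2r}$ and let $\tau\to\infty$.
\end{proof}

By \eqref{sharp}, the exponent $2r$ in \eqref{uniform} cannot be lowered. Nor can $\|\Mc\|/\eps$ be replaced by $c\|\Mc\|/\eps$ with a constant $c<1$ independent of $r$.

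\section{Conclusion}
For regular bounded real descriptor systems with spectrum in the closed unit disc and causal state, we have measured the failure of the pH property by one integer $\iota$. It gives the exact order of the conditioning that is needed to satisfy the pH inequality up to a small tolerance, and it vanishes precisely for exact pH systems. We have also obtained a uniform bound whose exponent and base are optimal. The limit of $\eps^\iota\kappa(\eps)$ was shown to exist, but we have not computed it in general. Singular pencils are not covered, and we do not claim that the exponent in Corollary~\ref{cor:gap}(c) is optimal.

\section*{Glossary}
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Abbreviation & Meaning & Defined in\\
\hline
d-BR & bounded real transfer function & Section~\ref{sec:prelim}\\
S & finite spectrum in the closed unit disc & Section~\ref{sec:prelim}\\
SC & state independent of future inputs & Section~\ref{sec:prelim}\\
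C1, O1 & behaviorally controllable, observable & Section~\ref{sec:prelim}\\
d-spH, d-spH$_\eps$ & scattering pH, exactly or with tolerance $\eps$ & eq.~\eqref{approxdiss}\\
d-sKYP & scattering KYP inequality of the reduced system & eq.~\eqref{kyp}, $\rho=1$\\
\hline
\end{tabular}
\end{center}

\appendix
\section{Proof of Proposition~\ref{prop:growth}}\label{app:growth}
All implied constants in this appendix are independent of $\eps\in(0,1]$ and of $z\in\dT$.

\subsection{Basic estimates}
For $z,\lambda\in\dT$ we have $|\rho z-\lambda|^2=\eps^2+\rho|z-\lambda|^2$. Consequently the integrals
\[
\Lambda_j:=\frac1{2\pi}\int_0^{2\pi}|\rho e^{i\theta}-\lambda|^{-j}\,d\theta ,
\]
which do not depend on $\lambda$, satisfy $\Lambda_0=1$, $\Lambda_1\asymp\log(2/\eps)$ and $\Lambda_j\asymp\eps^{1-j}$ for $j\geq2$. For every $\ell\geq1$ it follows that
\begin{equation}\label{Lambda}
\Lambda_{2\ell}\asymp\eps^{1-2\ell},\qquad\Lambda_{2\ell-2}\lesssim\eps^{2-2\ell},\qquad\Lambda_{2\ell-1}=o(\eps^{1-2\ell})\quad(\eps\to0).
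\end{equation}
The function $\Tc$ is analytic near the annulus $1\leq|z|\leq2$, and $\eps\leq|\rho z-\lambda|$. Hence
\begin{equation}\label{lip}
\|\Tc_\rho(z)-\Tc(z)\|\lesssim\eps,\qquad\|\Tc_\rho(z)-\Tc(\lambda)\|\lesssim|\rho z-\lambda|\qquad(z,\lambda\in\dT).
\end{equation}

Put $G(z):=I-\Tc_\rho(z)\Tc_\rho(z)^H$. On $\dT$ we have $\frac34\eps I\leq(1-\rho^{-2})I\leq G(z)\leq I$. Choosing $\hat u=0$ in the definition of $V_\rho$ gives a lower bound, and maximizing pointwise over $\hat u(z)$ gives an upper bound:
\begin{equation}\label{basic}
\|f_\rho\|_2^2\leq V_\rho(f)\leq\frac1{2\pi}\int_0^{2\pi}\big(f_\rho^HG^{-1}f_\rho\big)(e^{i\theta})\,d\theta\lesssim\eps^{-1}\|f_\rho\|_2^2 .
\end{equation}
Optimizing over the scalar multiples of a fixed $\hat u\in\Hs\setminus\{0\}$ gives
\begin{equation}\label{test}
V_\rho(f)\geq\frac{|\langle f_\rho,\Tc_\rho\hat u\rangle|^2}{\|\hat u\|_2^2-\|\Tc_\rho\hat u\|_2^2}.
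\end{equation}

By partial fractions, $\|f_\rho\|_2^2\asymp1$ if $\ell=0$, and $\|f_\rho\|_2^2\asymp\eps^{1-2\ell}$ if $\ell\geq1$. Thus \eqref{basic} proves the lower bound of the proposition for non-resonant $f$, and the upper bound for resonant $f$. It remains to prove the upper bound for non-resonant $f$ and the lower bound for resonant $f$. By \eqref{basic}, it suffices to do so for small $\eps$.

\subsection{Responses with poles on the unit circle}
Let $\ell\geq1$. Write
\[
f(z)=\sum_\lambda c_\lambda(z-\lambda)^{-\ell}+g(z),
\]
where $\lambda$ runs over the poles of order $\ell$ on $\dT$, and the poles of $g$ on $\dT$ have order at most $\ell-1$.

\emph{The non-resonant case.} The vectors $\Tc(\lambda)v$ with $\|\Tc(\lambda)v\|=\|v\|$ form the kernel of $I-\Tc(\lambda)\Tc(\lambda)^H$. Each $c_\lambda$ is orthogonal to this kernel, so $c_\lambda=(I-\Tc(\lambda)\Tc(\lambda)^H)b_\lambda$ for some $b_\lambda$. By \eqref{lip},
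\[
\|c_\lambda-G(z)b_\lambda\|\lesssim|\rho z-\lambda|\qquad(z\in\dT).
\]
Put $h(z):=\sum_\lambda b_\lambda(\rho z-\lambda)^{-\ell}$ and $w:=f_\rho-Gh$. Then $\|h\|_2^2\lesssim\Lambda_{2\ell}$ and $\|w\|_2^2\lesssim\Lambda_{2\ell-2}$. Pointwise on $\dT$,
\[
f_\rho^HG^{-1}f_\rho\leq2h^HGh+2w^HG^{-1}w\lesssim\|h\|^2+\eps^{-1}\|w\|^2 .
\]
Now \eqref{basic} and \eqref{Lambda} give $V_\rho(f)\lesssim\eps^{1-2\ell}$.

\emph{The resonant case.} Let $\lambda$ and $v$ be as in Definition~\ref{def:order}(a), and put $\gamma:=(\Tc(\lambda)v)^Hc_\lambda\neq0$. We use the input $\hat u(z):=(\rho z-\lambda)^{-\ell}v$, which belongs to $\Hs$.

The function $\|v\|^2-\|\Tc(z)v\|^2$ is smooth and nonnegative on $\dT$ and vanishes at $\lambda$. It is therefore $\lesssim|z-\lambda|^2$. With \eqref{lip} we obtain $\|v\|^2-\|\Tc_\rho(z)v\|^2\lesssim\eps+|\rho z-\lambda|^2$, and hence
\[
\|\hat u\|_2^2-\|\Tc_\rho\hat u\|_2^2\lesssim\eps\Lambda_{2\ell}+\Lambda_{2\ell-2}\lesssim\eps^{2-2\ell}.
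\]

Fix an arc around $\lambda$ whose closure contains no other pole of $f$. On this arc, \eqref{lip} gives
\[
(\Tc_\rho(z)\hat u(z))^Hf_\rho(z)=\gamma\,|\rho z-\lambda|^{-2\ell}+O(|\rho z-\lambda|^{1-2\ell}).
\]
Outside the arc, $\hat u$ is bounded uniformly in $\eps$, so the contribution to $\langle f_\rho,\Tc_\rho\hat u\rangle$ is $O(\Lambda_\ell)$. Since $1\lesssim\Lambda_\ell\lesssim\Lambda_{2\ell-1}$, we conclude that
\[
\langle f_\rho,\Tc_\rho\hat u\rangle=\gamma\Lambda_{2\ell}+O(\Lambda_{2\ell-1}).
\]
For small $\eps$, \eqref{Lambda} and \eqref{test} yield $V_\rho(f)\gtrsim\eps^{2-4\ell}/\eps^{2-2\ell}=\eps^{-2\ell}$.

\subsection{Responses without poles on the unit circle}
Let $\ell=0$, so that $f\in\Hs$.

\emph{The resonant case.} Let $u$ be as in Definition~\ref{def:order}(b). As $\eps\to0$, the numerator in \eqref{test} tends to $|\langle f,\Tc\hat u\rangle|^2>0$. The denominator is $\lesssim\eps$ by \eqref{lip}. Hence $V_\rho(f)\gtrsim\eps^{-1}$.

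\emph{The non-resonant case.} We first show that there is a constant $c_0$ such that
\begin{equation}\label{undamped}
\|f+\Tc\hat u\|_2^2-\|\hat u\|_2^2\leq c_0\qquad\text{for all finitely supported }u .
\end{equation}

Put $\zeta=1/z$. On $\dT$, the matrix $\Phi:=I-\Tc^H\Tc\geq0$ is the restriction of a rational function of $\zeta$ without poles on $\dT$. Let $j$ be its normal rank. After clearing denominators, the Smith form provides a unimodular polynomial matrix $[U_1(\zeta),U_2(\zeta)]$ such that $U_1$ has $j$ columns and $\Phi U_2=0$. Every finitely supported input can be written as
\[
\hat u=\zeta U_1v_1+\zeta U_2v_2
\]
with polynomial vectors $v_1(\zeta)$ and $v_2(\zeta)$. The input $\zeta U_2v_2$ is lossless, so $\langle f,\Tc\zeta U_2v_2\rangle=0$ by non-resonance. If $j=0$, this proves \eqref{undamped} with $c_0=\|f\|_2^2$.

Let $j\geq1$. The matrix $\Phi_1:=U_1^H\Phi U_1$ is bounded and positive semidefinite on $\dT$. Its determinant is a rational function that does not vanish identically. Since $\lambda_{\min}(\Phi_1)\geq\det\Phi_1/\|\Phi_1\|^{j-1}$ wherever $\Phi_1\neq0$, there is a scalar polynomial $\phi\neq0$, with all its zeros on $\dT$, such that $\Phi_1\geq|\phi|^2I$ on $\dT$. Therefore
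\begin{equation}\label{loss}
\|\hat u\|_2^2-\|\Tc\hat u\|_2^2=\langle\Phi_1v_1,v_1\rangle\geq\|\phi v_1\|_2^2 .
\end{equation}

Moreover,
\[
\langle\Tc\hat u,f\rangle=\langle\Tc\zeta U_1v_1,f\rangle=\oint_{|\zeta|=1}R(\zeta)v_1(\zeta)\,d\zeta
\]
for a rational row vector $R$ that does not depend on $u$ and has no poles on $\dT$. Choose $s<1$ such that $R$ has no poles in $s\leq|\zeta|\leq1$, and move the contour to $|\zeta|=s$. On this circle $\phi$ has no zeros. Also $\|\phi(\zeta)v_1(\zeta)\|\leq(1-s^2)^{-1/2}\|\phi v_1\|_2$ there, by the Cauchy-Schwarz inequality for the coefficients. Hence $|\langle\Tc\hat u,f\rangle|\leq c_1\|\phi v_1\|_2$ with $c_1$ independent of $u$. Together with \eqref{loss},
\[
\|f+\Tc\hat u\|_2^2-\|\hat u\|_2^2\leq\|f\|_2^2+2c_1\|\phi v_1\|_2-\|\phi v_1\|_2^2\leq\|f\|_2^2+c_1^2 .
\]
This proves \eqref{undamped}.

We now pass to the damped system. Let $u$ be finitely supported, and put $\hat y=f_\rho+\Tc_\rho\hat u$. Define $u_k'=\rho^ku_k$ and $\hat y'=f+\Tc\hat u'$. Then $\hat y(z)=\hat y'(\rho z)$, that is, $y_k=\rho^{-k-1}y_k'$. Let $a_k:=\|y_k'\|^2-\|u_k'\|^2$. The outputs $y_0',\dots,y_K'$ depend only on $u_0',\dots,u_K'$. Applying \eqref{undamped} to the truncated input gives $\sum_{k=0}^Ka_k\leq c_0$ for every $K$. By Abel summation,
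\[
\|\hat y\|_2^2-\|\hat u\|_2^2\leq\sum_{k\geq0}\rho^{-2k}a_k=(1-\rho^{-2})\sum_{K\geq0}\rho^{-2K}\sum_{k=0}^Ka_k\leq c_0 .
\]
Finitely supported inputs are dense in $\Hs$, so $V_\rho(f)\leq c_0$. This completes the proof of Proposition~\ref{prop:growth}.\qed

\begin{remark}\label{rem:finite}
The finitely supported lossless inputs are spanned by the vectors $\zeta^{k+1}U_2e_i$ with $k\geq0$. Let $f=f^x$ be a free response with $\ell=0$. By the Cayley-Hamilton theorem, the numbers $\langle f,\Tc\zeta^{k+1}U_2e_i\rangle$ satisfy a linear recurrence of order $r$ in $k$. So resonance is decided by the inner products with $0\leq k<r$ and $1\leq i\leq m-j$. If $\|\Tc(\lambda)\|<1$ for some $\lambda\in\dT$, then $j=m$, and no response with $\ell=0$ is resonant.
\end{remark}

\section{Proof of Lemma~\ref{lem:average}}\label{app:average}
After replacing $\Mc$ by $\Mc/\rho$ we may assume $\rho=1$. For $Y\geq0$ write $|x|_Y^2=x^HYx$. Define
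\[
\Psi(x,\xi):=\tfrac12\|\xi\|^2+\tfrac12|2x-Q^{1/2}\xi|_P^2+|x-Q^{1/2}\xi|_H^2 .
\]
Expanding the squares gives
\[
\Psi(x,\xi)=x^H(2P+H)x-2\re\big(\xi^HQ^{1/2}(P+H)x\big)+\tfrac12\xi^H\big(I+Q^{1/2}(P+2H)Q^{1/2}\big)\xi .
\]
Hence $\min_\xi\Psi(x,\xi)=x^HXx$ with $X$ from \eqref{Xformula}. The choice $\xi=0$ shows that $X\leq2P+H$. For all $w$, $x$ and $\xi$,
\[
|w^Hx|\leq|w|_Q\|\xi\|+|w|_{H^{-1}}|x-Q^{1/2}\xi|_H\leq|w|_{2Q+H^{-1}}\,\Psi(x,\xi)^{1/2}.
\]
Taking $w=(2Q+H^{-1})^{-1}x$ and minimizing over $\xi$ gives $X\geq(2Q+H^{-1})^{-1}>0$.

It remains to verify the KYP inequality. Douglas' lemma \cite{Dou66} states that $FF^H\leq GG^H$ implies $F=G\Gamma$ for a contraction $\Gamma$. The assumption on $Q$ therefore gives $\Mc W_Q^{1/2}=W_Q^{1/2}\Gamma$ with $\|\Gamma\|\leq1$.

Fix $x$ and $u$, and let $\xi$ minimize $\Psi(x,\cdot)$. Put $a=Q^{1/2}\xi$ and $b=2x-a$. We apply the same input $u$ at the three states:
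\[
(x',y)=\Mc(x,u),\qquad(a',y_a)=\Mc(a,u),\qquad(b',y_b)=\Mc(b,u).
\]
With $(\xi',y_a)=\Gamma(\xi,u)$ we have $a'=Q^{1/2}\xi'$. Furthermore $b'=2x'-a'$, $x'-a'=\Ac(x-a)$ and $y=\frac12(y_a+y_b)$. The three assumptions of the lemma yield
\[
\|\xi'\|^2+\|y_a\|^2\leq\|\xi\|^2+\|u\|^2,\qquad|b'|_P^2+\|y_b\|^2\leq|b|_P^2+\|u\|^2,\qquad|x'-a'|_H^2\leq|x-a|_H^2 .
\]
Add these inequalities with the weights $\frac12,\frac12,1$, and use $\|y\|^2\leq\frac12\|y_a\|^2+\frac12\|y_b\|^2$. We obtain
\[
|x'|_X^2+\|y\|^2\leq\Psi(x',\xi')+\|y\|^2\leq\Psi(x,\xi)+\|u\|^2=|x|_X^2+\|u\|^2 .
\]
Thus $\|\Mc\|_X\leq1$.\qed

\end{document}
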